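# LIOUVILLE'S THEOREM AND SHORT IMPROVEMENT PATHS CARRYING APPROXIMATE CORRELATED EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two goals. (1) We give Liouville's theorem an algorithmic role in equilibrium computation, one that needs no zero-sum structure. Take any game with $n$ players, at most $m$ actions each and payoffs in $[0,1]$, and any starting profile. We construct an uncoupled randomized dynamics in which every move is a strict improvement for the mover. With high probability it makes $O(nm^2\epsilon^{-1}\log^3(nm/\epsilon))$ moves in total, and its time average is an $\epsilon$-correlated equilibrium. Waiting between moves is not counted, and can be skipped in a simulation. (2) We show that for two actions, small $\epsilon$ and $n\ge\log_2(1/\epsilon)$, this number of moves is optimal up to logarithmic factors. Section 2 proves an exact lattice form of Liouville's theorem for games. Sections 3 and 4 deal with (1) and its consequences, and Section 5 with (2).

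**Contents**

1. Introduction
2. Liouville's theorem for games
3. From Liouville's theorem to short improvement paths
4. Consequences
5. Lower bounds

## 1. Introduction

Sherman's area-convexity algorithm [19] solves bilinear saddle point problems at the accelerated rate $1/\epsilon$. Sun [20] reads it as a discretization of a Hamiltonian flow and traces its guarantee to conservation of energy. Sun also conjectures that Liouville's theorem has a place in this picture. We find such a place: conservation laws bound the error of the flow, and Liouville's theorem bounds the work needed to follow it. No regularizer is required, and the argument applies to every finite game.

The result concerns improvement paths, along which one player at a time switches to a strictly better action. In an exact potential game with $n$ players and payoffs in $[0,1]$, the potential has range at most $n$. Hence $n/\epsilon$ improving moves suffice to reach an $\epsilon$-Nash equilibrium. In a general game, improvement paths may cycle forever. We prove that, for a bounded number of actions, $\tilde O(n/\epsilon)$ improving moves nevertheless suffice in every game, provided the goal is a correlated equilibrium and each profile is weighted by the time spent there. Here $\tilde O$ hides logarithmic factors. To our knowledge, no polynomial bound on the length of such a path was known.

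Three lines of work are closest. We compare them for a bounded number of actions.

- Regret-minimizing procedures with sampled pure actions [5, 10] give a bound of $\tilde O(\epsilon^{-2})$ rounds, hence $\tilde O(n\epsilon^{-2})$ changes of action. These changes need not be improvements.
- The optimistic methods of [3, 4] take $\tilde O(n/\epsilon)$ rounds, in each of which all $n$ players revise a mixed strategy. Like the ellipsoid method of [17], they use expected payoffs against mixed profiles, which are sums of exponentially many terms in general.
- Perturbed-leader algorithms obtain average regret $\epsilon$ with $\tilde O(1/\epsilon)$ switches [2, 6, 13], but against payoffs fixed in advance. Opponents in a game react to each switch.

Our dynamics uses only pure profiles, and attains the last of these bounds on average over the players. The reason is that opponents who follow a volume-preserving rule cannot erase information, so they cannot keep learning fresh random perturbations.

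In Section 2 we pass from the Hamiltonian flow to general games and build an exactly reversible update rule. Several ingredients are known. The Hamiltonian form of zero-sum fictitious play is studied in [16]. Fictitious play has small regret when it switches rarely [8, 14], and continuous-time regularized learning preserves volume in all finite games [7]. Our counters are the conditional regrets of [10]. Spanning trees enter the analysis of such regrets in [3], and our bijection adapts the reversibility of rotor walks on unicycles [12].

In Section 3 we add rare random perturbations and prove the main result, Theorem 3.8. Its central step is an entropy compression argument in the style of Moser [15].

In Section 4 we derive a welfare guarantee for smooth games and a bound for extensive-form games with perfect recall. For fixed numbers of players and actions, we also obtain $\tilde O(\sqrt T)$ swap regret with $\tilde O(\sqrt T)$ switches in any sequence of $T$ games fixed in advance.

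Finally, Section 5 gives lower bounds for games with two actions. The length $\tilde O(n/\epsilon)$ is nearly optimal for improvement paths even when the game is known, and for arbitrary paths when it is not. We also show that some players may have to move nearly $\epsilon^{-2}$ times, so that averaging over the players is necessary. We do not determine the optimal dependence on the number of actions.

## 2. Liouville's theorem for games

2.1. **Games, paths and equilibria.** Player $i\in\{1,\dots,n\}$ has an ordered action set $A_i$ of size $2\le m_i\le m$, and a payoff $u_i:\prod_jA_j\to[0,1]$. An *arc* is a triple $e=(i,a,b)$ with $a\neq b$ in $A_i$. The number of arcs is
$$D=\sum_i m_i(m_i-1)\le nm^2.$$
The *gain* of the arc $e=(i,a,b)$ at a profile $x$ is
$$g_e(x)=\mathbf 1[x_i=a]\,\big(u_i(b,x_{-i})-u_i(x)\big).$$
We write $r^+=\max(r,0)$.

**Definition 2.1.** A *path* is a sequence of profiles in which consecutive profiles differ in the action of one player. Each such change is a *move*. It is an *improvement path* if every move strictly raises the mover's payoff. A path *carries* a distribution $\mu$ if it contains the support of $\mu$.

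**Definition 2.2.** A distribution $\mu$ on profiles is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if $\mathbb E_\mu[u_i(\pi(x_i),x_{-i})-u_i(x)]\le\epsilon$ for all $i$ and all maps $\pi:A_i\to A_i$. It is a *coarse* $\epsilon$-CE if this holds for all constant maps. It is a *relative $(\epsilon,\delta)$-CE* if
$$\mathbb E_\mu g_e\le\epsilon\,\mathbb E_\mu g_e^++\delta\quad\text{for every arc }e.\tag{2.3}$$

Since $\mathbb E_\mu g^+_{(i,a,b)}\le\mu(x_i=a)$, a relative $(\epsilon,\delta)$-CE is an $(\epsilon+m\delta)$-CE. Summing (2.3) over $a\ne b$ also gives the multiplicative bound
$$\mathbb E_\mu u_i(x)\ge(1-\epsilon)\,\mathbb E_\mu u_i(b,x_{-i})-(m_i-1)\delta.\tag{2.4}$$

2.2. **From the Hamiltonian flow to general games.** This subsection is motivation, and no later proof depends on it.

Let $J$ be a skew-symmetric matrix. The flow considered in [20] is $\dot z=\nabla\phi^*(Jz)$, and its Hamiltonian is the symplectic conjugate $H(z)=\phi^*(Jz)$. Take the zero regularizer on $[0,1]^n$, so that $H(z)=\sum_i(Jz)_i^+$. With $y=Jz$ and $u_i(x)=x_i(Jx)_i$, the flow reads
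$$x_i=\mathbf 1[y_i>0],\qquad \dot y_i=u_i(1,x_{-i})-u_i(0,x_{-i}).\tag{2.5}$$
This is continuous-time fictitious play, and it makes sense in every game with two actions.

Two features of the Hamiltonian system survive in that generality. First, each quantity $y_i^+-\int x_i\dot y_i\,dt$ is conserved, which keeps the regret of player $i$ bounded. In the skew-symmetric case these quantities add up to $H$. Second, $\dot y_i$ does not depend on $y_i$, so the field has divergence zero. Above dimension two this is weaker than preserving a symplectic form, but it is all we need.

The flow is linear between sign changes, so the cost of following it is the number of sign changes. A good bound on that number requires randomness: deterministic algorithms need $2^{\Omega(n)}$ payoff queries to find an $\epsilon$-CE, even for a constant $\epsilon$ [11].

2.3. **A lattice Liouville theorem.** We now construct a discrete version of (2.5) for any number of actions. On a lattice, preserving volume means being a bijection. Fix a player $i$, and regard her arcs as the complete directed graph on $A_i$.

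**Definition 2.6.** A *state* of the player is a pair $(\mathcal T,s)$. Here $\mathcal T$ is a spanning tree directed toward a root, and $s$ assigns to each arc a nonnegative integer *slack*, equal to zero on $\mathcal T$. The player's action is the root.

The slack of $(a,b)$ is the further regret toward $b$ that she will tolerate while playing $a$.

Fix a set $W\subseteq A_i$, to be thought of as the actions that receive one unit of payoff. An arc *crosses* if exactly one of its ends lies in $W$. The *active* arcs of a state are the crossing arcs that leave its root, ordered by their heads. A state is *tight* if some active arc has slack zero. It is *blocked* if it is tight and its root is outside $W$.

To *close* a tight state, let $\alpha$ be its first active arc with slack zero. Subtract one from the slacks of the earlier active arcs, and add $\alpha$ to the tree. The result is a triple $(\mathcal U,s,\alpha)$ with these properties:

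- $\mathcal U$ has one arc out of each vertex, and exactly one cycle;
- $s$ is nonnegative and vanishes on $\mathcal U$;
- $\alpha$ is a crossing arc of the cycle.

To *open* any such triple, delete $\alpha$ from $\mathcal U$, which leaves a tree rooted at the tail of $\alpha$. Then add one to the slacks of the active arcs that precede $\alpha$. Afterwards $\alpha$ is the first active arc with slack zero. Thus closing and opening are inverse bijections between tight states and triples.

**Definition 2.7.** The map $\Pi_W$ on states is defined as follows.

(a) If the root is in $W$, add one to the slack of every active arc.

(b) If the root is outside $W$ and the state is not tight, subtract one from the slack of every active arc.

(c) If the state is blocked, close it, replace $\alpha$ by the next crossing arc along the cycle, and open the result.

**Theorem 2.8.** *For every $W$, the map $\Pi_W$ is a bijection of the set of states. It changes the root only in case (c), and then the root passes from outside $W$ to inside $W$.*

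*Proof.* Case (a) is a bijection from the states with root in $W$ onto the non-tight states with root in $W$. Case (b) is a bijection from the non-tight states with root outside $W$ onto all states with root outside $W$.

Along a cycle, arcs entering $W$ alternate with arcs leaving $W$. Passing to the next crossing arc is therefore a bijection from triples whose marked arc enters $W$ onto triples whose marked arc leaves $W$. Hence case (c) is a bijection from the blocked states onto the tight states with root in $W$. The three images partition the set of states. □

**Lemma 2.9.** *For an arc $e=(a,b)$, put $\rho_e=\mathbf 1[\text{root}=a]\,(\mathbf 1_W(b)-\mathbf 1_W(a))$, evaluated before $\Pi_W$ is applied. In cases (a) and (b), the slack $s_e$ changes by $-\rho_e$. In case (c), it changes by at most $1-\rho_e$.*

*Proof.* The first claim is the definition. In case (c), the arcs that are initially active have $\rho_e=1$, and their slacks do not increase. All other arcs have $\rho_e=0$, and their slacks increase by at most one. □

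*Remark 2.10.* With two actions, put $y=s_{(1,0)}+\frac12$ when the root is $1$, and $y=-s_{(0,1)}-\frac12$ when the root is $0$. Then $\Pi_{\{1\}}$ and $\Pi_{\{0\}}$ are the translations $y\mapsto y+1$ and $y\mapsto y-1$. So we recover (2.5), updated one coordinate at a time.

## 3. From Liouville's theorem to short improvement paths

3.1. **Random grants and conservation of regret.** A player who is about to move will occasionally grant herself a random amount of extra slack. Fix integers $M\ge1$ and $L\ge3$, and put
$$q=\frac1{16ML^2}.$$
Each arc has an integer *clock* $\tau_e$. Initially all clocks and slacks are zero, and each player's tree is the star directed toward her starting action.

---

**Algorithm 1** `Tick`$(i,W)$

1. Let $a$ be the action of player $i$. If $a\notin W$, add one to $\tau_{(i,a,b)}$ for every $b\in W$.
2. If her state is blocked, let $e$ be the first active arc with slack zero, and toss a coin with heads probability $q$. On heads, make a *grant* to $e$. If this is the $j$-th grant to $e$, set $s_e$ to a uniformly random element of $\{1,\dots,\lceil\tau_e/(2MLj)\rceil\}$.
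3. Apply $\Pi_W$ to her state.

---

**Definition 3.1.** A *schedule* is a fixed finite sequence of pairs $(i_t,W_t)$, where $W_t$ maps the actions of the players other than $i_t$ to a subset of $A_{i_t}$. Each player occurs at most $4^L$ times. To run the schedule, we call `Tick`$(i_t,W_t(x_{-i_t}))$ in order, where $x$ is the current profile.

For a run, let $X$ be the number of coin tosses and $K$ the number of grants. A move can occur only in a tick with a toss, so there are at most $X$ moves. Let $R_e$ be the sum of $\rho_e$ over the ticks of the player who owns $e$. We will use twice that
$$\sum_{j\le4^L}\frac1j\le1+2L\ln2\le2L.\tag{3.2}$$

**Lemma 3.3.** *At the end of every run, each arc satisfies $R_e\le\tau_e/M+2X$ and $s_e\le3\cdot4^L$.*

*Proof.* Suppose $e$ receives $k$ grants. Its clock advances in each of those ticks, so $k\le\tau_e\le4^L$. By (3.2), the grants have total size
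$$G_e\le\sum_{j\le k}\Big(1+\frac{\tau_e}{2MLj}\Big)\le k+\frac{\tau_e}M.$$
By Lemma 2.9, the sum $R_e+s_e$ is conserved except at grants and moves, and a move raises it by at most one. It starts at zero and $s_e\ge0$. Hence $R_e\le G_e+X\le\tau_e/M+2X$.

Each application of $\Pi_W$ raises a slack by at most one, so $s_e\le4^L+G_e\le3\cdot4^L$. □

3.2. **Counting the moves.** We now use reversibility. The idea is that the sizes of all grants can be recovered from their times and the final state. Recording the time of a grant takes fewer bits than the randomness it consumes, and the final state has room for only $O(DL)$ bits.

**Proposition 3.4.** *For every schedule and every starting profile,*
$$\mathbb EX\le80\,DML^3\qquad\text{and}\qquad\Pr[X>192\,DML^3]\le2^{1-LD}.$$

*Proof.* A *history* is the list of all coin outcomes and grant sizes in a run. Its *record* consists of the final states, the final clocks, and, for each arc $e$, the set $S_e\subseteq\{1,\dots,4^L\}$ of clock values at which $e$ received a grant.

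We claim that the record determines the history. Suppose we know all states and clocks just after tick $t$. The players other than $i_t$ did not change during this tick, so we know the set $W$ that was used. By Theorem 2.8 we can undo step 3. This reveals the action $a$ that the player held before the tick, since a grant does not change the tree.

If $a\in W$, steps 1 and 2 did nothing. If $a\notin W$, the clocks that advanced are those of the arcs $e=(i_t,a,b)$ with $b\in W$. A clock advances to a given value in only one tick, and an arc receives a grant only in a tick where its clock advances. So such an arc received a grant in this tick exactly when its current clock lies in $S_e$. In that case its current slack is the size of the grant, and its previous slack was zero. We can thus undo steps 2 and 1.

By backward induction we recover all states and grants. The tosses occur at the blocked states, and the heads are the grants. This proves the claim.

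Next we count records. By Lemma 3.3, each arc ends either in the tree or outside it with a slack in $\{0,\dots,3\cdot4^L\}$. Its clock lies in $\{0,\dots,4^L\}$. The number of choices of final states and clocks is therefore at most
$$\big((3\cdot4^L+2)(4^L+1)\big)^D\le2^{(4L+2)D}.\tag{3.5}$$

Suppose the $j$-th grant to an arc occurs at clock value $\tau$. Its toss and its size contribute to the probability of the history a factor of at most
$$q\cdot\frac{2MLj}\tau=\frac j{8L\tau}.$$
Tails contribute factors of at most one. For one arc, summing over all sets $S_e$ of size $k$ and using (3.2) gives
$$\sum_{1\le\tau_1<\dots<\tau_k\le4^L}\ \prod_{j=1}^k\frac j{8L\tau_j}\le\Big(\frac1{8L}\sum_{\tau\le4^L}\frac1\tau\Big)^k\le4^{-k}.\tag{3.6}$$
Distinct histories have distinct records, so (3.5) and (3.6) yield
$$\mathbb E\,2^K\le2^{(4L+2)D}\Big(\sum_{k\ge0}2^k4^{-k}\Big)^D=2^{(4L+3)D}\le2^{5LD}.\tag{3.7}$$

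Jensen's inequality gives $\mathbb EK\le5LD$. Since $\mathbb EK=q\,\mathbb EX$, the first bound follows.

For the second, (3.7) gives $\Pr[K\ge6LD]\le2^{-LD}$. Draw an infinite sequence of coins in advance. The first $192DML^3$ coins contain $12LD$ heads in expectation. By the Chernoff bound, they contain fewer than $6LD$ heads with probability at most $e^{-12LD/8}\le2^{-LD}$. If neither of these two events occurs, then $X\le192DML^3$. □

3.3. **The main theorem.** It remains to choose a schedule. We split each payoff vector into its level sets.

---

**Algorithm 2** `Improve`

**Input:** a game, a starting profile, and $\epsilon,\delta\in(0,1)$.

Set $M=\lceil1/\epsilon\rceil$. Let $L\ge3$ be the least integer with $2^L\ge800\,DML^3/\delta$, and set $Q=2^L$.

**For** each round $t=1,\dots,Q$:

- Let $x^t$ be the current profile.
- **For** $i=1,\dots,n$, and within that **for** $\ell=1,\dots,Q$, call `Tick`$(i,W)$ with $W=\{b:u_i(b,x_{-i})\ge\ell/Q\}$, where $x$ is the current profile.

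**Return** the empirical distribution $\mu$ of $x^1,\dots,x^Q$.

---

The dynamics is uncoupled. Apart from $M$, $L$ and the order of turns, a player uses only her own coins and her own payoffs against the current pure profile.

**Theorem 3.8.** *For every finite game with payoffs in $[0,1]$ and every starting profile, Algorithm 2 follows an improvement path that carries $\mu$. With probability at least $1-2^{1-LD}\ge1-\delta$, the path has at most*
$$192\,DML^3=O\Big(\frac D\epsilon\log^3\frac D{\epsilon\delta}\Big)$$
*moves and $\mu$ is a relative $(\epsilon,\delta)$-CE.*

*In particular, from every profile there is an improvement path with $O(nm^2\epsilon^{-1}\log^3(nm/\epsilon))$ moves that carries an $\epsilon$-CE.*

*Proof.* The algorithm runs a schedule with $Q^2=4^L$ ticks per player. By Theorem 2.8, a move takes the mover's payoff from below $\ell/Q$ to at least $\ell/Q$, so it is a strict improvement. By Proposition 3.4, we have $X\le192DML^3$ with the stated probability. Assume this event.

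Fix $e=(i,a,b)$ and put $\psi(r)=r-\epsilon r^+$. This function is positively homogeneous and $1$-Lipschitz. We follow the quantity $R_e-\epsilon\tau_e$, whose final value is at most $2X$ by Lemma 3.3.

Suppose nobody moves in round $t$, and write $U_c=\lfloor Qu_i(c,x^t_{-i})\rfloor$. If $x_i^t=a$, then $R_e$ changes by $U_b-U_a$ and $\tau_e$ by $(U_b-U_a)^+$. Otherwise neither changes. In both cases $R_e-\epsilon\tau_e$ changes by at least $Q\psi(g_e(x^t))-1$.

At most $X$ rounds contain a move. In such a round the change is at least $-Q$, which is at least $Q\psi(g_e(x^t))-2Q$. Summing over all rounds gives
$$Q^2\,\mathbb E_\mu\psi(g_e)-Q-2QX\le2X.$$
Hence $\mathbb E_\mu\psi(g_e)\le(1+4X)/Q\le\delta$, which is (2.3).

For the last statement, use the parameters $\epsilon/2$ and $\epsilon/(2m)$. □

The ticks without a toss need not be executed one by one. Suppose we know that each player's action affects the payoffs of at most $\Delta\ge1$ specified other players. A *payoff evaluation* returns one number $u_i(x)$.

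**Proposition 3.9.** *Algorithm 2 can be simulated with $O(nm+X\Delta m)$ payoff evaluations and $O(D+X\Delta(m+\log n))$ operations on $O(L)$-bit integers, counting a random draw as one operation. The output is the list of moves with their times. For bounded $m$, an $\epsilon$-CE is thus found with high probability using $\tilde O(n\Delta/\epsilon)$ evaluations and operations.*

*Proof.* Consider a player with action $a$ and rounded payoffs $U_c$ as above. Until she is blocked or her payoffs change, her state evolves in a periodic way. The arc $(a,b)$ loses one unit of slack and gains one unit of clock at each level $U_a<\ell\le U_b$. It gains one unit of slack at each level $U_b<\ell\le U_a$. Arcs that do not leave $a$ are unchanged.

Division with remainder therefore gives her state at any such later tick in $O(m)$ operations. It also gives her first blocked tick: this is the earliest, over arcs $e=(a,b)$, of the $(s_e+1)$-th upcoming tick with level in $(U_a,U_b]$.

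Keep these predicted ticks in a priority queue, and jump to the earliest one. Executing it costs $O(m)$. If the player moves, bring the at most $\Delta$ affected players up to date and evaluate their new payoff vectors. Then renew the predictions of all players concerned. There are $X$ such jumps. □

*Remark 3.10.* Consider two-action network games with $u_i(x)=F_i(x_i,\sum_jw_{ij}x_j)$, where the $F_i$ are arbitrary $[0,1]$-valued functions computable in unit time. Maintaining the sums makes each evaluation cost $O(1)$. For dense or nearly regular networks with $N$ nonzero weights, the total time is then $\tilde O(N/\epsilon)$. No continuity of the $F_i$ is needed.

## 4. Consequences

4.1. **Welfare along improvement paths.** Let $\mathrm{SW}(x)=\sum_iu_i(x)$, with maximum value $\mathrm{OPT}$. For $\lambda,\nu\ge0$, call the game *$(\lambda,\nu)$-smooth* if some profile $x^*$ satisfies
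$$\sum_iu_i(x_i^*,x_{-i})\ge\lambda\,\mathrm{OPT}-\nu\,\mathrm{SW}(x)\quad\text{for all }x.$$
Roughgarden [18] shows that correlated equilibria of such games have welfare at least $\frac\lambda{1+\nu}\mathrm{OPT}$, and treats best-response dynamics when there is a potential. Without a potential, best-response dynamics can have much worse long-run welfare [9]. Suitably chosen better responses need no potential.

**Corollary 4.1.** *In a $(\lambda,\nu)$-smooth game with payoffs in $[0,1]$, from every profile there is an improvement path with $O(D\epsilon^{-1}\log^3(D/(\epsilon\delta)))$ moves that ends at a profile of welfare at least $(1-\epsilon)\frac\lambda{1+\nu}\mathrm{OPT}-D\delta$.*

*Proof.* Take $\mu$ from Theorem 3.8, and sum (2.4) over the players with $b=x_i^*$. This gives
$$\mathbb E_\mu\mathrm{SW}\ge(1-\epsilon)(\lambda\,\mathrm{OPT}-\nu\,\mathbb E_\mu\mathrm{SW})-D\delta.$$
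Rearrange, and stop the path at its best profile. □

4.2. **Extensive-form games.** The error in (2.4) is multiplicative. It therefore accumulates with the depth of a game tree, and not with its width.

**Corollary 4.2.** *Consider a finite extensive-form game with perfect recall, any number of players and payoffs in $[0,1]$. Suppose no player acts more than $h$ times in one play. Let $D=\sum_Im_I(m_I-1)$, where information set $I$ has $m_I\ge2$ actions. From every pure profile there is a path of $\tilde O(Dh/\epsilon)$ changes, each at a single information set, that carries a coarse $\epsilon$-CE of the normal form. Each change either strictly benefits the mover or occurs at an information set that her own strategy avoids.*

*Proof.* We use the counterfactual decomposition of [21]. Make each information set $I$ of player $i$ a separate agent. Its payoff $v_I(x)\in[0,1]$ is the contribution of plays through $I$ to the expected payoff of $i$, when she takes the actions leading to $I$ and otherwise follows $x$. By perfect recall,
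$$v_I(b,x_{-I})=r_{I,b}(x_{-i})+\sum_{I'}v_{I'}(x).$$
Here $I'$ ranges over her next information sets after playing $b$ at $I$, and $r_{I,b}\ge0$ accounts for the plays in which she does not act again. Her total payoff decomposes in the same way over her first information sets.

Apply Theorem 3.8 to the agents, with parameters $\epsilon'=\epsilon/(2h)$ and $\delta=\epsilon/(2D)$. Fix a pure strategy $x_i'$. Apply (2.4) at each of her information sets, with $b$ the action that $x_i'$ prescribes. Induction from the leaves gives
$$\mathbb E_\mu u_i(x)\ge(1-\epsilon')^h\,\mathbb E_\mu u_i(x_i',x_{-i})-D\delta\ge\mathbb E_\mu u_i(x_i',x_{-i})-\epsilon.$$
If $x_i$ leads to $I$, then a change at $I$ alters $u_i$ and $v_I$ by the same amount. This gives the last claim. □

In a normal-form game, a player can choose her action through a balanced tree of binary decisions. Then $D<2nm$ and $h\le\lceil\log_2m\rceil$. So an improvement path with $\tilde O(nm/\epsilon)$ moves carries a coarse $\epsilon$-CE.

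4.3. **Changing games and switching costs.** Proposition 3.4 allows a different game at every tick. Let $u^1,\dots,u^T$ be games with the same action sets and payoffs in $[0,1]$, fixed in advance. In round $t$ the players play a pure profile $x^t$, and player $i$ then sees $u_i^t(\cdot,x_{-i}^t)$. Her *swap regret* is
$$\max_{\pi:A_i\to A_i}\sum_t\big(u_i^t(\pi(x_i^t),x_{-i}^t)-u_i^t(x^t)\big).$$
Running a standard algorithm on blocks of rounds bounds regret plus switches by $O(T^{2/3})$. We obtain the exponent $1/2$, which is optimal already for one player with no switching cost.

**Corollary 4.3.** *Fix $n$ and $m$, and let $T\ge2$. Suppose that after each round one uniformly random player may revise her action. There is an uncoupled dynamics in which each player's expected swap regret and expected number of switches are $O(\sqrt{T\log^3T})$.*

*Proof.* Take $L=\max(3,\lceil\log_4T\rceil)$ and $M=\lceil\sqrt{T/L^3}\rceil$. After round $t$, the chosen player $i_t$ draws $\zeta_t$ uniformly from $[0,1]$. She performs one tick with $W=\{b:u^t_{i_t}(b,x^t_{-i_t})\ge\zeta_t\}$. Conditioned on all pairs $(i_t,\zeta_t)$, this is a schedule. Hence $\mathbb EX\le80DML^3$, which bounds the switches.

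Given the past, the increment of $nR_e$ in round $t$ has mean $g_e^t(x^t)$ and second moment at most $n$. So $\sum_tg_e^t(x^t)-nR_e$ is the final value of a martingale, with second moment at most $nT$. Also $\mathbb E\tau_e\le T/n$. Lemma 3.3 now gives
$$\mathbb E\Big(\sum_tg_e^t(x^t)\Big)^+\le\sqrt{nT}+\frac TM+160\,nDML^3.$$
Summing over a player's arcs bounds her expected swap regret. □

## 5. Lower bounds

All games in this section have two actions per player, and $\epsilon$ is smaller than an absolute constant.

5.1. **Improvement paths.** Following Hart and Nisan [11], we describe games by flows on the cube $\{0,1\}^k$. Put $N=2^k$, and let $x^{\oplus i}$ be $x$ with bit $i$ flipped. A *flow* is an antisymmetric function $f$ on ordered pairs of adjacent vertices. If $|f|\le1$, it defines a game by
$$u_i(x)=\tfrac12\big(1-f(x,x^{\oplus i})\big).$$
In this game, player $i$ gains $f(x,x^{\oplus i})$ by switching. Summing over the $2k$ arcs gives
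$$\sum_eg_e(x)=\operatorname{div}f(x):=\sum_if(x,x^{\oplus i}).\tag{5.1}$$
The first bound uses a path with increasing weights, as in [11].

**Proposition 5.2.** *For $n\ge\log_2(1/\epsilon)$, there are an $n$-player game and a starting profile from which every improvement path carrying an $\epsilon$-CE has $\Omega(n\epsilon^{-1}\log^{-2}(1/\epsilon))$ moves.*

*Proof.* Let $k$ be the largest integer with $k2^k<1/\epsilon$, and let $v_0,\dots,v_{N-1}$ be a Gray code of the cube. Set $f(v_{j-1},v_j)=j/N$, and set $f=0$ on all other edges. The only improving moves are $v_{j-1}\to v_j$.

The divergence equals $1/N$ everywhere except at $v_{N-1}$. By (5.1), an $\epsilon$-CE has $\mathbb E_\mu\operatorname{div}f\le k\epsilon<1/N$, so its support contains $v_{N-1}$. Reaching this vertex from $v_0$ takes $N-1$ improving moves.

Now take $\lfloor n/k\rfloor$ disjoint copies, and give any remaining players constant payoffs. The marginal of an $\epsilon$-CE on each copy is an $\epsilon$-CE of that copy. So at least $\lfloor n/k\rfloor(N-1)$ moves are needed. □

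5.2. **Arbitrary algorithms.** When the game is unknown, a similar bound holds without any restriction on the moves. We hide a single sink under a random circulation. The comparison of two instances below is in the spirit of the relational adversary method [1].

**Lemma 5.3.** *Let $k\ge2$ and $0\le\epsilon<1/(1600k^4N)$. There is a distribution on games given by flows on $\{0,1\}^k$ with the following property. Any algorithm that sees the payoffs at no more than $p=N/(200(k+2))$ profiles outputs an $\epsilon$-CE with probability at most $0.76$.*

*Proof.* We may fix the algorithm's randomness. Put $c=1/(800k^3)$. Let $\gamma_{x,y}$ be the unit flow along the path from $x$ to $y$ that corrects the bits in order. Put
$$h_w=\frac1N\sum_x\gamma_{x,w},\qquad\text{so that}\qquad\operatorname{div}h_w=\frac1N-\mathbf 1_{\{w\}}.$$
Orient each square face $C$ of the cube, and let $\partial C$ be the unit flow around it. Let $Z=\sum_C\zeta_C\,\partial C$, with independent $\zeta_C$ uniform on $[-\frac1{2k},\frac1{2k}]$. Then $\operatorname{div}Z=0$ and $|Z|\le\frac12$.

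Choose $w$ uniformly, and put $\bar w=w^{\oplus1}$. The instance is one of the flows
$$F=Z+ch_w,\qquad \tilde F=F+c\gamma_{\bar w,w},$$
each with probability $\frac12$.

Suppose $\mu$ is an $\epsilon$-CE of both. Passing from $F$ to $\tilde F$ raises the expected gain of the arc $(1,\bar w_1,w_1)$ by $c\mu(\bar w)$. Add the constraint for this arc in $\tilde F$ to the constraints for the other arcs in $F$. By (5.1),
$$c\Big(\frac1N-\mu(w)+\mu(\bar w)\Big)\le2k\epsilon<\frac cN.$$
The two games differ only at $w$ and $\bar w$. So if the algorithm succeeds on both, its run on $F$ satisfies:
$$\text{it queries $w$ or $\bar w$, or its output has }\mu(w)>\mu(\bar w).\tag{5.4}$$

We next couple this run with one that is independent of $w$. Draw $v$ and $w'$ independently and uniformly, and put
$$B=c\,(h_w+\gamma_{w,v}-\gamma_{w',v}-h_{w'}).$$
This is $c$ times an average of closed walks of length at most $4k$. Sort the directions of such a walk by adjacent transpositions. There are at most $8k^2$ transpositions, and each changes the flow by some $\pm\partial C$. The sorted walk has zero flow, because each direction occurs an even number of times. Hence $B=\sum_C\beta_C\,\partial C$ with $\sum_C|\beta_C|\le8ck^2$.

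Shifting $\zeta$ by $\beta$ changes its law by at most $k\sum_C|\beta_C|\le0.01$ in total variation. Given $(w,v,w')$, we can therefore couple $Z$ with a copy $Z'$ so that $Z'=Z+B$ with probability at least $0.99$. Put $F'=Z'+ch_{w'}$. Then $F$ is independent of $(v,w')$, and $F'$ is independent of $(w,v)$. When the coupling succeeds,
$$F'-F=c\,(\gamma_{w,v}-\gamma_{w',v}).$$

In that case the runs on $F$ and $F'$ agree up to and including their first query on one of these two paths. So they can differ only if the run on $F$ queries the path $\gamma_{w',v}$, or the run on $F'$ queries the path $\gamma_{w,v}$. In each case the path is independent of the run, and is covered by $k+1$ uniformly distributed vertices. The runs thus differ with probability at most $0.01+2p(k+1)/N$.

The run on $F'$ is independent of $w$, so it satisfies (5.4) with probability at most $2p/N+\frac12$. Altogether, the algorithm succeeds on both $F$ and $\tilde F$ with probability at most $0.51+2p(k+2)/N=0.52$. Its success probability on the mixture is at most $(1+0.52)/2=0.76$. □

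**Theorem 5.5.** *Let $n\ge\log_2(1/\epsilon)$. Suppose a randomized algorithm outputs an $\epsilon$-CE, in any representation, with probability at least $0.9$ on every $n$-player two-action game with $\Delta\le\log_2(1/\epsilon)$. Then on some such game it makes $\Omega(n\epsilon^{-1}\log^{-6}(1/\epsilon))$ payoff evaluations in expectation.*

*The same bound holds for the number of moves of an algorithm that follows an arbitrary path and learns the game by seeing all vectors $u_i(\cdot,x_{-i})$ at each profile it visits.*

*Proof.* Let $k$ be the largest integer with $1600k^42^k<1/\epsilon$. Take $r=\lfloor n/k\rfloor$ independent games from Lemma 5.3 on disjoint sets of players, and give the remaining players constant payoffs.

If the expected number of evaluations is $P$, some copy receives at most $P/r$ of them in expectation. Simulate the other copies, and stop if this one is about to receive more than $10P/r$ evaluations. By Markov's inequality, the marginal of the output solves this copy with probability at least $0.8$. Lemma 5.3 then gives
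$$P>\frac{rN}{2000(k+2)}=\Omega\big(n\epsilon^{-1}\log^{-6}(1/\epsilon)\big).$$

For the second statement, notice that $u_i(x^{\oplus i})=1-u_i(x)$ within each copy. So a move reveals at most one new profile of one copy. The same argument applies, with $P$ equal to $r$ plus the expected number of moves. □

*Remark 5.6.* Proposition 3.9 and Theorem 5.5 together determine the number of payoff evaluations needed for two-action games with $\Delta\le\log_2(1/\epsilon)\le n$. It is $n/\epsilon$ up to logarithmic factors. With $\epsilon=0$, Lemma 5.3 also shows that finding an exact correlated equilibrium of a $k$-player game with probability $0.9$ needs $\Omega(2^k/k)$ queries, however the output is represented. The randomized bound $2^{\Omega(k)}$ of [11] charges for the support of the output as well as for the queries.

5.3. **The average over players is necessary.** For two actions, Theorem 3.8 gives $\tilde O(1/\epsilon)$ moves per player on average. We close by showing that no dynamics can give this bound to every player.

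**Proposition 5.7.** *There is a two-action game with $O(\epsilon^{-4})$ players such that, on every path carrying an $\epsilon$-CE, some player moves $\Omega(\epsilon^{-2}\log^{-2}(1/\epsilon))$ times.*

*Proof.* Let $d=\lceil\epsilon^{-2}\rceil$. There are $d$ *signal* players with actions $\xi_j\in\{\pm1\}$. For each $j$, take a binary tree of depth at most $h=\lceil\log_2(2d)\rceil$ whose leaves are the pairs $(l,\sigma)$ with $l\ne j$ and $\sigma=\pm1$. Such a leaf has value $(1+\sigma\xi_j\xi_l)/2$.

Each internal node is a player who selects one of its children. Its value, which is also its payoff, is the value of that child. Signal player $j$ receives one minus the value of the root of tree $j$. There are at most $2d^2$ players.

Let $\mu$ be an $\epsilon$-CE, and let $p_j$ be the expected value of root $j$. By always flipping her action, signal player $j$ gains $2p_j-1$, so $2p_j-1\le\epsilon$. The expected value of a node is at least that of either child minus $\epsilon$, so $p_j\ge(1+|\mathbb E_\mu\xi_j\xi_l|)/2-h\epsilon$. Hence
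$$|\mathbb E_\mu\xi_j\xi_l|\le\eta:=(2h+1)\epsilon\quad\text{for all }l\ne j.$$

Suppose the signal players make $S$ moves in total on a path carrying $\mu$. Cut the path into $B\le4S/d+1$ segments, each with at most $d/4$ signal moves inside it. Two signal vectors from the same segment have inner product at least $d/2$. Assign each profile in the support of $\mu$ to one segment that contains it. Two independent samples from $\mu$ then fall in the same segment with probability at least $1/B$. For their signal vectors $\xi$ and $\xi'$, we get
$$\frac{d^2}{4B}\le\mathbb E\langle\xi,\xi'\rangle^2=\sum_{j,l}(\mathbb E_\mu\xi_j\xi_l)^2\le d+d^2\eta^2.$$
Thus $B\ge1/(4\epsilon^2+4\eta^2)$. Some signal player makes at least $S/d\ge(B-1)/4$ moves, which is the claimed bound. □
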